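# Minibatch-Prox Needs log log n Minibatches on Strongly Convex Objectives, and log\* n with Repeated Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch-prox is statistically optimal for every minibatch size when each loss is strongly convex. We determine what remains true when only the expected loss is strongly convex, an assumption under which SGD is still optimal. Suppose $n$ samples are split into $T$ minibatches. With one proximal step per minibatch, the best worst-case excess risk exceeds the optimal rate by a factor $\tilde\Theta(n^{3^{-T}})$. With any number of steps per minibatch, the factor is $\Theta(\log^{(T)}n)$, the $T$-fold iterated logarithm. The optimal rate therefore takes $\log_3\log n\pm O(1)$ minibatches in the first case and $\log^*n\pm O(1)$ in the second. The lower bounds hold for all minibatch sizes, and for stepsizes and averaging weights chosen in hindsight.

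## 1 Introduction

We study the stochastic convex optimization problem

$$\min_{w\in\Omega}\ \phi(w):=\mathbb E_\xi\,\ell(w,\xi)$$

given $n$ i.i.d. samples. Each loss $\ell(\cdot,\xi)$ is convex and $L$-Lipschitz on the closed convex set $\Omega\subset\mathbb R^d$. If $\phi$ is $\lambda$-strongly convex, the min-max excess risk is $\Theta(L^2/(\lambda n))$. Averaged SGD attains it in every dimension (Lacoste-Julien et al., 2012; Hazan and Kale, 2014).

Minibatch-prox replaces the gradient step by the proximal step

$$\operatorname{prox}_{I,\gamma}(c):=\arg\min_{w\in\Omega}\ \phi_I(w)+\frac\gamma2\|w-c\|^2,$$

where $\phi_I$ is the average loss on a minibatch $I$. Wang, Wang and Srebro (2017, Theorem 5) proved that $T$ such steps, on fresh minibatches of size $b$, give excess risk $O(L^2/(\lambda bT))$. This is optimal for every $b$. The freedom to take $b$ large is what lets their distributed methods trade memory for communication.

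Their theorem assumes that *every loss* is $\lambda$-strongly convex, whereas SGD needs this only of $\phi$. The distinction is common. A least squares loss has a rank-one Hessian, yet its expectation is strongly convex whenever the covariance is non-singular. We ask how far the theorem extends under the weaker assumption.

Earlier work gives upper bounds. Yuan and Li (2023) analyze minibatch-prox for smooth losses when $\phi$ has quadratic growth. For constant $T$ their rate is $O(n^{-1/2})$, and they recover the fast rate by cutting the first minibatch into many small ones. For Lipschitz losses one can restart a method for convex objectives, and Feldman et al. (2020) do so with $O(\log\log n)$ stages. With regularized empirical risk minimization (ERM) in each stage, $T$ stages lose a factor $O(n^{2^{-T}})$. This is the best earlier bound known to us.

Known negative results concern a single training set. Unregularized ERM can fail in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016), and so can ERM with very weak regularization (Burla and Livni, 2026). Full-batch gradient methods need more iterations than SGD to generalize (Amir et al., 2021a,b). We know of no earlier lower bound on the number of minibatches for strongly convex $\phi$.

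### Our contributions

Call the worst-case expected excess risk of a method, divided by $L^2/(\lambda n)$, its *overhead*.

- With one step per minibatch, the best overhead is $n^{3^{-T}}$, up to the squared logarithm of this quantity. For $T=1$ it is $\Theta(n^{1/3})$. Thus the guarantee of Wang et al. fails polynomially under the weaker assumption, for every constant $T$.
- Repeating the step on each minibatch lowers the best overhead to $\Theta(\log^{(T)}n)$, and no further. The constants are universal and do not depend on $T$.
- Both lower bounds come from one construction. It is a convex loss with a strongly convex expectation, whose minibatch average is nearly minimized by a vector that lists the small subsets of the minibatch.

| Setting | Overhead with $T$ minibatches | Minibatches for the optimal rate |
|---|---|---|
| Every loss strongly convex (Wang et al.) | $\Theta(1)$ | $1$ |
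| Only $\phi$ strongly convex, restarted ERM | $O(n^{2^{-T}})$ | $O(\log\log n)$ |
| Only $\phi$, one step each (**this paper**) | $\tilde\Theta(n^{3^{-T}})$ | $\log_3\log n\pm O(1)$ |
| Only $\phi$, repeated steps (**this paper**) | $\Theta(\log^{(T)}n)$ | $\log^*n\pm O(1)$ |

Table 1: Overhead of minibatch-prox, and the number of minibatches needed to make it constant.

**Notations.** From now on the losses are convex and $L$-Lipschitz, and $\phi$ is $\lambda$-strongly convex with minimizer $w_*$. We write $\Delta(w)=\phi(w)-\phi(w_*)$. The symbol $\log^{(t)}n$ denotes $t$ applications of $y\mapsto\max\{1,\log_2y\}$ to $n\ge2$, and $\log^*n$ is the least $t$ with $\log^{(t)}n\le2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Inequalities between vectors are coordinatewise.

## 2 Minibatch-prox with repeated steps

We first specify the methods under study.

**Definition 1.** A *$T$-minibatch prox method* splits the samples into at most $T$ minibatches $I_1,\dots,I_T$, of sizes fixed in advance, and visits them in order. It keeps a list of iterates, initially a given point $w_0\in\Omega$.

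While at $I_t$ it makes finitely many steps. Each step picks $\gamma>0$ and a center $c$ in the convex hull of the list, and appends $\operatorname{prox}_{I_t,\gamma}(c)$. The output is any point in the convex hull of the final list. These choices may depend on the data in any way.

The method is *single-step* if it makes at most one step per minibatch.

The definition covers minibatch-prox with any stepsizes and output averaging, regularized ERM, the proximal point method with early stopping, and restarts of these. It also covers recursive regularization (Foster et al., 2019). Indeed, a sum of quadratic penalties centered at earlier iterates is, up to a constant, one penalty centered in their hull.

To treat both cases together, put

$$X_t=n^{3^{-t}}\ \text{ for single-step methods},\qquad X_t=\log^{(t)}n\ \text{ for general methods}.$$

Each step on a minibatch shrinks the error inherited from earlier minibatches, but it also fits the current one more closely. The next lemma balances the two effects.

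**Lemma 2.** Let $I$ be a minibatch of size $b$, and let $\varepsilon\ge L^2/(\lambda b)$. Let $w$ be independent of $I$, with $\mathbb E\Delta(w)\le x\varepsilon$ for some $x>1$. Starting from $w$:

1. One step with $\gamma=\lambda x^{-1/3}$ gives expected excess risk at most $12x^{1/3}\varepsilon$.
2. A sequence of $k=\lceil\log_4x\rceil$ steps on $I$ with $\gamma=\lambda/4$ gives at most $(1+43k)\varepsilon$.

Applying the lemma to minibatches of doubling size gives the upper bounds.

**Theorem 3 (Upper bounds).** For all $n\ge2$ and $T\ge1$, in both cases, some $T$-minibatch prox method has overhead $O(X_T)$. With minibatches of equal size, overhead $O(1)$ is attainable whenever $T\ge2\min\{t\ge1:X_t\le2\}$.

## 3 A loss on which proximal steps overfit

To match Lemma 2 we need a loss on which a minibatch creates error in proportion to the total stepsize $\sum1/\gamma$. Later minibatches must also be unable to remove that error quickly.

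### 3.1 The building block

Fix integers $N,K,M$ with $3\le K\le N/2$ and $M\ge108N^3$, and a weight $\omega\in(0,1]$. The loss will depend on an index $i$ drawn uniformly from $[M]$, and a minibatch will supply $N$ indices. For $0\le j\le K$ put

$$h_j=1+\ln\frac{K+1}{j+1},\qquad H=h_0,\qquad \rho=\frac{\omega}{\sqrt{NH^3}},\qquad \rho_j=\rho h_j,$$

and let

$$\mu=\frac{4\omega\rho}{\sqrt N}=4H^{3/2}\rho^2,\qquad R^2=\sum_{j=1}^K\rho_j^2,\qquad \tau=\frac{R^2}{\mu}.$$

The number $\tau$ will be the total stepsize needed to overfit. Appendix B shows that

$$K\rho^2\le R^2\le5K\rho^2,\qquad\text{hence}\qquad \frac{K}{4H^{3/2}}\le\tau\le\frac{5K}{4H^{3/2}}. \tag{1}$$

We assume $\tau\ge32$.

The block consists of two vectors $z$ and $p$. Each has one coordinate for every set $\sigma\subset[M]$ with $1\le|\sigma|\le K$. Let $z_j$ be the part of $z$ indexed by sets of size $j$, and define the constant $z_0=z_\emptyset=\rho_0$. The domain is

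$$\mathcal W=\{(z,p):\ z\ge0,\ p\ge0,\ \|z_j\|\le\rho_j\ \text{for }1\le j\le K,\ \|p\|\le R\}.$$

Its diameter is at most $2R$.

An index $i$ compares each coordinate $\sigma\not\ni i$ with the coordinate $\sigma\cup\{i\}$. Define

$$a_j^i=(z_\sigma)_{|\sigma|=j,\ i\notin\sigma},\qquad \tilde a_j^i=\beta_j\,(z_{\sigma\cup\{i\}})_{|\sigma|=j,\ i\notin\sigma},\qquad \beta_j=\frac{h_j}{h_{j+1}}\sqrt{\frac{N-j}{j+1}}.$$

The last two definitions apply for $j<K$, and we set $\tilde a_K^i=0$ and $\beta_K=0$. Let $\psi_j$ be the Huber function that equals $s^2/2$ on $[0,2\rho_j]$ and continues linearly with slope $2\rho_j$. The loss is

$$g_i(z,p)=\mu\sum_{j=0}^{K-1}\frac{\|a_j^i-\tilde a_j^i\|}{\rho_j}+\sum_{j=1}^K\psi_j\big(\|a_j^i-\tilde a_j^i\|\big)+\frac12\|p-z\|^2. \tag{2}$$

### 3.2 Properties of the block

At a fixed point, a random index has $\tilde a_j^i\approx0$. The second sum in (2) is then close to $\|z\|^2/2$, which makes the expected loss strongly convex.

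**Lemma 4.** Each $g_i$ is convex and $32\omega$-Lipschitz on $\mathcal W$. The mean $\bar g=\mathbb E_ig_i$ is $\frac1{20}$-strongly convex, and

$$\bar g(z,p)-\bar g(0,0)\ \ge\ \mu\sum_{j=1}^{K-1}\frac{\|z_j\|}{\rho_j}+\frac{\|p\|^2}4-128\sqrt{K/M}.$$

A minibatch sees a different function. For a set $S$ of $N$ distinct indices, let $g_S=\frac1N\sum_{i\in S}g_i$. Let $v_j$ be the unit vector that is constant and positive on the $j$-element subsets of $S$ and zero elsewhere. Put

$$u=\sum_{j=1}^K\rho_jv_j,\qquad\text{so that }\|u\|=R.$$

On the span of the $v_j$, the function $g_S$ charges only for differences between consecutive levels and for the top level. This resembles the chain function of Nesterov (2004). Since level zero is fixed, a small empirical loss forces $z$ toward $u$. Storing the sample in the iterate is an idea used in earlier overfitting constructions, for example by Schliserman et al. (2024).

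We measure the distance from overfitting by

$$Z=\{w\in\mathcal W:g_S(w)\le\mu/4\},\qquad \delta(w)=\frac{\operatorname{dist}(w,Z)^2}{4R^2}.$$

**Lemma 5.** We have $g_S(u,u)\le\mu/8$, so $\delta$ is a convex function with values in $[0,1]$. If $\delta(z,p)\le2^{-10}$, then

$$\langle p,u\rangle\ge\frac{R^2}4\qquad\text{and}\qquad\mu\sum_{j=1}^{K-1}\frac{\|z_j\|}{\rho_j}\ge\frac{4\tau\omega^2}{5N}.$$

The vector $p$ keeps a slowly fading copy of $z$. A fresh minibatch may erase $z$ quickly, but it cannot erase $p$ quickly.

**Lemma 6.** Let $(z^+,p^+)$ be the proximal step on $\mathcal W$, with parameter $\gamma$ and center $(z,p)\in\mathcal W$, for any average of the functions $g_i$. Then

$$p^+\ge\theta p,\qquad\text{where }\theta=\frac{\gamma}{1+\gamma}.$$

If the average is $g_S$, then also

$$\delta(z^+,p^+)\le\frac{\delta(z,p)}{1+1/(16\gamma\tau)}.$$

## 4 Lower bounds for minibatch-prox

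### 4.1 One block for each minibatch

Fix minibatch sizes $b_1,\dots,b_T\le n$. A method that uses fewer minibatches can be given extra ones on which it makes no step. Put

$$M=n^8,\qquad q_t=\lceil n/b_t\rceil,\qquad N_t=q_tb_t\in[n,2n).$$

A sample is a tuple $\xi=(i_1,\dots,i_n)$ of independent uniform indices in $[M]$. Take $T$ blocks, where block $t$ has parameters $(N_t,K_t,M,\omega_t)$. The values $K_t$ and $\omega_t$ are chosen in Appendix C. The instance is

$$\ell(w,\xi)=\frac{x^2}2+\sum_{t=1}^T\frac1{q_t}\sum_{l=1}^{q_t}g^t_{i_l}(z^t,p^t),\qquad \Omega=[0,1]\times\mathcal W_1\times\dots\times\mathcal W_T, \tag{3}$$

where $w=(x,z^1,p^1,\dots,z^T,p^T)$ and $w_0=(1,0,\dots,0)$.

Minibatch $I_t$ supplies $N_t$ indices to block $t$. Suppose these are distinct for each $t$, and call their set $S_t$. Let $u^t$ and $\delta_t$ be the objects of Section 3 for $S_t$. We track the error with the linear functions

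$$A_0(w)=x,\qquad A_t(w)=\frac12\Big(A_{t-1}(w)+\frac{\langle p^t,u^t\rangle}{R_t}\Big).$$

Their coefficient vectors are non-negative and have norm at most one.

Let $\chi(\tau)=2^{-14}/\tau$ for single-step methods and $\chi(\tau)=2^{-160\tau}$ for general methods. Define

$$m_0=1,\qquad m_t=\tfrac12\min\{\chi(\tau_t)\,m_{t-1},\ R_t/4\}.$$

The next lemma says that each minibatch either overfits its own block or leaves a fraction $\chi(\tau_t)$ of the earlier error.

**Lemma 7.** Let $\mathcal H_t$ be the convex hull of the iterates after the visit to $I_t$. For $t\ge1$, every $w\in\mathcal H_t$ satisfies

$$\delta_t(w)\le2^{-10}\qquad\text{or}\qquad A_{t-1}(w)\ge\chi(\tau_t)\,m_{t-1}.$$

Moreover, $A_t\ge m_t$ on $\mathcal H_t$.

### 4.2 The number of minibatches

**Theorem 8 (Lower bounds).** There is a universal constant $C_0$ with the following property. Let $L,\lambda>0$, let $X_T\ge C_0$, and fix minibatch sizes $b_1,\dots,b_T\le n$. Then there is an instance on which, with probability at least $1-1/n$, every possible output $\hat w$ of a prox method with these sizes satisfies

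$$\Delta(\hat w)\ \gtrsim\ \frac{L^2}{\lambda n}\cdot\begin{cases}\log^{(T)}n&\text{for general methods},\\ n^{1/3}&\text{for single-step methods with }T=1,\\ X_T/\ln^2X_T&\text{for single-step methods with }T\ge2.\end{cases}$$

The instance does not depend on the stepsizes, the centers or the number of steps. The bound therefore holds even if these are chosen with knowledge of $\phi$.

When $X_T<C_0$, the statistical lower bound $\Omega(L^2/(\lambda n))$ applies instead. It follows from the classical bound for estimating a bounded mean, with $\ell(w,\xi)=\lambda w^2/2-\xi w$, $|\xi|\le L/2$ and $|w|\le L/(2\lambda)$. Together with Theorem 3, this gives our main conclusion.

**Corollary 9.** For all $n\ge2$ and $T\ge1$, the best overhead of a $T$-minibatch prox method is $\Theta(\log^{(T)}n)$. For single-step methods it lies between $\Omega(X_T/\log^2(2X_T))$ and $O(X_T)$, where $X_T=n^{3^{-T}}$.

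Fix any sufficiently large constant as the target overhead. The least sufficient $T$ is $\log^*n\pm O(1)$ for general methods and $\log_3\log n\pm O(1)$ for single-step methods. The largest sufficient common minibatch size is $\Theta(n/\log^*n)$ and $\Theta(n/\log\log n)$, respectively.

**Remark 10.** Proximal maps are nonexpansive. If the steps are inexact, with distance errors summing to $\eta$, the output is within $\eta$ of the output of an exact run. Theorem 8 therefore also holds for inexact steps when $\eta$ is a small enough constant multiple of $L/(\lambda n)$.

## 5 Discussion and conclusion

When only the expected loss is strongly convex, minibatch-prox has a largest useful minibatch size, and we have determined its order. Repeating the step raises this size from $n/\log\log n$ to $n/\log^*n$, while still keeping only one minibatch in memory. No choice of stepsizes or averaging makes a constant number of minibatches suffice. The upper bounds use only quadratic growth of $\phi$, so the same answers hold for that larger class.

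Our lower bounds concern the methods of Definition 1. They do not cover methods that extrapolate outside the convex hull of their iterates, or that return to earlier minibatches. We do not know whether a constant number of minibatches suffices for such methods.

The hard loss is non-smooth. Its dimension is quasi-polynomial in $n$ for general methods and $\exp(\tilde O(n^{1/3}))$ for single-step methods. The behavior in polynomial dimension remains open, as does the logarithmic gap for single-step methods with $T\ge2$.

## A Analysis of the upper bounds

We use two standard facts. First, if $w^+$ is the proximal step from $c$ for a convex function $f$, then for every $w$ in the domain,

$$f(w^+)-f(w)\le\gamma\langle c-w^+,w^+-w\rangle\le\frac\gamma2\big(\|c-w\|^2-\|w^+-w\|^2\big). \tag{4}$$

The middle expression is also at most $\gamma\|c-w\|\,\|w^+-w\|$.

Second, replacing one of the $b$ samples in $I$ moves $\operatorname{prox}_{I,\gamma}(c)$ by at most $4L/(\gamma b)$ (Shalev-Shwartz et al., 2009; Wang et al., 2017, Appendix A.2).

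### A.1 Proof of Lemma 2

Let $w^{(k)}$ be the result of $k$ steps from $w$ with a common $\gamma$. Proximal maps are nonexpansive, so sensitivities add, as in Hardt et al. (2016). Replacing one sample therefore moves $w^{(k)}$ by at most $4Lk/(\gamma b)$. The replace-one argument of Bousquet and Elisseeff (2002) gives

$$\mathbb E\big[\phi(w^{(k)})-\phi_I(w^{(k)})\big]\le\frac{4L^2k}{\gamma b}. \tag{5}$$

By (4) and the growth bound $\Delta(\cdot)\ge\frac\lambda2\|\cdot-w_*\|^2$,

$$\phi_I(w^{(k)})-\phi_I(w_*)\le\frac{2\gamma}\lambda\sqrt{\Delta(w^{(k-1)})\Delta(w^{(k)})}\le\frac12\Delta(w^{(k)})+\frac{2\gamma^2}{\lambda^2}\Delta(w^{(k-1)}).$$

Take expectations, add (5), and use $\mathbb E\phi_I(w_*)=\phi(w_*)$. This yields

$$\mathbb E\Delta(w^{(k)})\le\frac{4\gamma^2}{\lambda^2}\,\mathbb E\Delta(w^{(k-1)})+\frac{8\lambda k}{\gamma}\,\varepsilon.$$

Setting $k=1$ and $\gamma=\lambda x^{-1/3}$ gives part 1. For $\gamma=\lambda/4$, the recursion unrolls to $\mathbb E\Delta(w^{(k)})\le(4^{-k}x+\frac{128}3k)\varepsilon$, which gives part 2. ∎

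### A.2 Proof of Theorem 3

We may assume $2^T\le n$, since $X_{\lfloor\log_2n\rfloor}\le2$ and $X_T\ge1$. Take

$$b_t=\lfloor2^{t-T-1}n\rfloor,\qquad \varepsilon_t=2^{T+2-t}\frac{L^2}{\lambda n}.$$

Then $\sum_t b_t\le n$ and $\varepsilon_t\ge L^2/(\lambda b_t)$. We show that the expected excess risk after minibatch $t$ is at most $512X_t\varepsilon_t$.

This holds for $t=0$, because Lipschitz continuity and strong convexity give $\Delta(w_0)\le2L^2/\lambda$. For the inductive step, apply Lemma 2 with $\varepsilon=\varepsilon_t$ and $x=1024X_{t-1}$. Part 1 gives $12x^{1/3}\le121X_t$. Part 2 gives $1+43k\le259+22X_t$. Both are at most $512X_t$, so the overhead is at most $2048X_T$.

Now let all minibatches have size $b$, and put $\varepsilon=L^2/(\lambda b)$. The same induction, with $\varepsilon_t=\varepsilon$, reaches expected excess risk $1024\varepsilon$ within the first half of the minibatches.

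Number the remaining $T'\ge T/2$ minibatches by $s=1,\dots,T'$, and make one step on each with $\gamma_s=\lambda s/4$. Let $\Delta_s$ and $d_s$ be the expected excess risk and the expected squared distance to $w_*$ after step $s$. From (4), (5) and $\Delta_s\ge\lambda d_s/2$,

$$\frac{\Delta_s}2\le\frac\lambda8\big(s\,d_{s-1}-(s+2)d_s\big)+\frac{16\varepsilon}s.$$

Multiplying by $s+1$ and summing gives $\sum_s(s+1)\Delta_s\le\Delta_0+64T'\varepsilon$. By convexity, the average of the iterates with weights proportional to $s+1$ has expected excess risk $O(\varepsilon/T)$. ∎

## B Analysis of the building block

We first record four estimates:

$$\sum_{j=1}^Kh_j^2\le5K,\qquad \beta_j^2\le\frac{4N}{j+1},\qquad \sum_{j=0}^K\frac{h_j^2}{j+1}\le H^3,\qquad \sum_{j=0}^K\frac1{(j+1)h_j^2}\le4. \tag{6}$$

For the first, $\sum_{j=0}^Kh_j^2\le(K+1)\int_0^1(1-\ln s)^2\,ds=5(K+1)$, and $h_0^2\ge5$. The second holds because $h_j/h_{j+1}\le1+\ln2$. The third follows from $h_j\le H$ and $\sum_j1/(j+1)\le H$.

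For the fourth, group the terms by $r=\lfloor h_j\rfloor\ge1$. Within a group, the integers $j+1$ lie in an interval of the form $(B,eB]$, so their reciprocals sum to at most $2$. The total is at most $2\sum_r r^{-2}\le4$.

The first estimate and $h_j\ge1$ give (1), and also $R\le2\omega$.

### B.1 Proof of Lemma 4

**Lipschitz constant.** Each term of (2) is convex. For fixed $i$, each coordinate of $z$ occurs in exactly one of the vectors $a_j^i,\tilde a_j^i$. By (6), the two sums in (2) therefore have Lipschitz constants at most

$$\mu\Big(\sum_{j<K}\frac{1+\beta_j^2}{\rho_j^2}\Big)^{1/2}\le\frac\mu\rho\sqrt{K+16N}\le17\omega$$

and

$$2\Big(\sum_{j\ge1}\rho_j^2(1+\beta_j^2)\Big)^{1/2}\le2\sqrt{R^2+4\omega^2}\le6\omega.$$

The last term of (2) has gradient norm $\sqrt2\|p-z\|\le2R\le4\omega$. The total is less than $32\omega$.

**Strong convexity.** For a vector $v$ indexed like $z$, let $v^{(i)}$ be its part on the sets that contain $i$. Each set has at most $K$ elements, so

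$$\mathbb E_i\|v^{(i)}\|^2\le\frac KM\|v\|^2. \tag{7}$$

Fix $(z,p),(z',p')\in\mathcal W$, and write $(\zeta,\pi)$ for their difference. Call $i$ *good* if $\|v^{(i)}\|\le\|v\|/(6N)$ for each $v\in\{z,z',\zeta\}$. By (7) and Markov's inequality, the fraction of indices that are not good is at most $108KN^2/M\le1/2$.

Let $i$ be good. At both endpoints, and hence on the whole segment between them,

$$\|\tilde a_j^i\|\le2\sqrt N\cdot\frac R{6N}\le\rho\le\rho_j.$$

Since also $\|a_j^i\|\le\rho_j$, every Huber term is quadratic on the segment.

Between the endpoints, the vector $(a_j^i-\tilde a_j^i)_{j=1}^K$ changes by a vector of norm at least $\|\zeta\|-(1+2\sqrt N)\|\zeta^{(i)}\|\ge\|\zeta\|/2$. On the segment, $g_i$ is thus a convex function plus a quadratic with second derivative at least

$$\tfrac14\|\zeta\|^2+\|\pi-\zeta\|^2\ge\tfrac1{10}\big(\|\zeta\|^2+\|\pi\|^2\big).$$

At least half of the indices are good, and the other $g_i$ are convex. Hence $\bar g$ is $\frac1{20}$-strongly convex.

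**Value of the mean.** Let

$$F(z,p)=\mu+\mu\sum_{j=1}^{K-1}\frac{\|z_j\|}{\rho_j}+\frac12\|z\|^2+\frac12\|p-z\|^2.$$

The functions $g_i$ and $F$ agree at $(z-z^{(i)},p)\in\mathcal W$, and both are $32$-Lipschitz on $\mathcal W$. By (7),

$$|\bar g-F|\le64R\sqrt{K/M}\le128\sqrt{K/M}.$$

The claim follows from $\bar g(0,0)=\mu$ and $\|z\|^2+\|p-z\|^2\ge\|p\|^2/2$. ∎

### B.2 Proof of Lemma 5

For $\sigma\subset S$ of size $j$ we have $u_\sigma=\rho_j\binom Nj^{-1/2}$. Also, $\binom N{j+1}=\binom Nj\frac{N-j}{j+1}$. Hence at $z=u$ we have $a_j^i=\tilde a_j^i$ for all $i\in S$ and $0\le j<K$. Only the top Huber term remains, so $g_S(u,u)\le\rho^2/2\le\mu/8$.

For general $z$, put $y_j=\langle z_j,v_j\rangle/\rho_j$, with $v_0=1$ and so $y_0=1$. Let $v_j^i$ be the restriction of $v_j$ to the sets that avoid $i$. Each $j$-subset of $S$ avoids $N-j$ indices of $S$, and each $(j+1)$-subset contains $j+1$ of them. Therefore

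$$\sum_{i\in S}\langle a_j^i,v_j^i\rangle=(N-j)\rho_jy_j,$$

$$\sum_{i\in S}\langle\tilde a_j^i,v_j^i\rangle=\beta_j(j+1)\sqrt{\frac{N-j}{j+1}}\;\rho_{j+1}y_{j+1}=(N-j)\rho_jy_{j+1}.$$

Since $\|v_j^i\|\le1$ and $j\le N/2$, it follows that

$$g_S(z,p)\ge\frac\mu2\sum_{j=0}^{K-1}|y_j-y_{j+1}|+\frac12\|p-z\|^2.$$

On $Z$ we thus have $y_j\ge1/2$ for every $j$, and $\|p-z\|^2\le\mu/2=R^2/(2\tau)\le R^2/64$. Consequently, on $Z$,

$$\langle p,u\rangle\ge\frac{R^2}2-\frac{R^2}8,\qquad \sum_{j=1}^{K-1}\frac{\|z_j\|}{\rho_j}\ge\frac{K-1}2.$$

A point with $\delta\le2^{-10}$ is within $R/16$ of $Z$. At such a point, $\langle p,u\rangle\ge R^2/4$, and by (1) the sum is at least

$$\frac{K-1}2-\frac{\sqrt K}{\rho}\cdot\frac R{16}\ge\frac{K-1}2-\frac{\sqrt5K}{16}\ge\frac K4.$$

Here we used $K\ge5$, which follows from $\tau\ge32$. Finally,

$$\frac{\mu K}4\ge\frac{\mu R^2}{20\rho^2}=\frac{\tau\mu^2}{20\rho^2}=\frac{4\tau\omega^2}{5N}.\qquad∎$$

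### B.3 Proof of Lemma 6

Given $z^+$, the unconstrained minimizer in the second variable is $(\gamma p+z^+)/(1+\gamma)$. This point is non-negative and has norm at most $R$, so it equals $p^+$. As $z^+\ge0$, we get $p^+\ge\theta p$.

Next take $w\in\mathcal W\setminus Z$, and put

$$\alpha=\frac{g_S(w)-\mu/4}{g_S(w)-\mu/8}\le\frac8\mu\Big(g_S(w)-\frac\mu4\Big).$$

By convexity and Lemma 5, $(1-\alpha)w+\alpha(u,u)\in Z$. Hence $\operatorname{dist}(w,Z)\le2R\alpha$. Since also $\operatorname{dist}(w,Z)\le2R$,

$$g_S(w)-\frac\mu4\ge\frac{\mu\operatorname{dist}(w,Z)}{16R}\ge\frac{\operatorname{dist}(w,Z)^2}{32\tau}.$$

Write $c=(z,p)$ and $w^+=(z^+,p^+)$. If $w^+\in Z$ there is nothing to prove. Otherwise, apply (4) with the projection of $c$ onto $Z$ as the comparison point:

$$\frac{\operatorname{dist}(w^+,Z)^2}{32\tau}\le\frac\gamma2\Big(\operatorname{dist}(c,Z)^2-\operatorname{dist}(w^+,Z)^2\Big).$$

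Rearranging proves the claim. ∎

## C Analysis of the lower bounds

### C.1 Proof of Lemma 7

The loss (3) and its domain split over the blocks, so a proximal step acts on each block separately. It multiplies $x$ by $\theta=\gamma/(1+\gamma)$. Together with Lemma 6, this shows that every step from $c$ to $w^+$ satisfies $A_s(w^+)\ge\theta A_s(c)$ for all $s$.

We use induction on $t$, starting from $A_0(w_0)=1$. Write $A=A_{t-1}$, $m=m_{t-1}$, $\delta=\delta_t$ and $\tau=\tau_t$, and assume $A\ge m$ on $\mathcal H_{t-1}$.

**General methods.** The set

$$\mathcal C=\{w\in\Omega:A(w)\ge m\,\delta(w)^{16\tau}\}$$

is convex, and it contains $\mathcal H_{t-1}$ because $\delta\le1$. Consider a step on $I_t$ from $c\in\mathcal C$. Lemma 6 and Bernoulli's inequality give

$$\delta(w^+)^{16\tau}\le\frac{\delta(c)^{16\tau}}{\big(1+1/(16\gamma\tau)\big)^{16\tau}}\le\theta\,\delta(c)^{16\tau}.$$

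Since $A(w^+)\ge\theta A(c)$, we have $w^+\in\mathcal C$. Hence $\mathcal H_t\subset\mathcal C$.

**Single-step methods.** The set

$$\mathcal C=\{w\in\Omega:A(w)\ge m\,\delta(w)/(16\tau)\}$$

is also convex and contains $\mathcal H_{t-1}$. The one new iterate has its center in $\mathcal H_{t-1}$, so $A(w^+)\ge\theta m$. By Lemma 6,

$$\frac{\delta(w^+)}{16\tau}\le\frac1{16\tau+1/\gamma}\le\theta.$$

Again $\mathcal H_t\subset\mathcal C$.

In both cases, a point of $\mathcal C$ with $\delta>2^{-10}$ has $A\ge\chi(\tau)m$. This proves the first claim. A point with $\delta\le2^{-10}$ has $\langle p^t,u^t\rangle/R_t\ge R_t/4$ by Lemma 5. Both terms of $A_t$ are non-negative on $\Omega$, so $A_t\ge m_t$ on $\mathcal H_t$. ∎

### C.2 Proof of Theorem 8

Throughout, $C_0$ is a sufficiently large constant. For $1\le t\le T$ we have $X_t\ge C_0$. We also have $X_{t-1}=X_t^3$ in the single-step case and $X_{t-1}=2^{X_t}\ge X_t^3$ in the general case. In particular, $X_t\le n^{1/3}$ and $T\le n$.

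**Choosing the blocks.** For $1\le t<T$, take

$$K_t=\lceil X_t\rceil,\qquad \omega_t=\frac1{\ln X_t},\qquad Y_t=\frac{X_t}{\ln^6X_t},$$

and put $Y_0=n$. By (1),

$$32\le\tau_t\lesssim\frac{X_t}{\ln^{3/2}X_t},\qquad nR_t^2\gtrsim\frac{X_t}{\ln^5X_t}. \tag{8}$$

For the last block take $\omega_T=1$, and set

$$\tau_*=Y_{T-1}^{1/3}\ \text{ for single-step methods},\qquad \tau_*=X_T/10^4\ \text{ for general methods}.$$

Let $K_T$ be the least $K\ge3$ with $K/(4H^{3/2})\ge\tau_*$, where $H=1+\ln(K+1)$. Minimality and (1) give

$$32\le\tau_*\le\tau_T\le10\tau_*.$$

Every $K_t$ is $O(n^{1/3}\log^{3/2}n)$, hence at most $N_t/2$. Also $M\ge108N_t^3$. All blocks therefore meet the requirements of Section 3.

The numbers $\ln X_t$ shrink at least threefold with each $t$, so $\sum_t\omega_t^2\le2$. By Lemma 4, the loss (3) is $46$-Lipschitz and $\phi$ is $\frac1{20}$-strongly convex.

The indices that $I_t$ supplies to block $t$ are distinct, for every $t$, with probability at least $1-T(2n)^2/M\ge1-1/n$. We work on this event.

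**The error before the last minibatch.** We claim that $nm_t^2\ge Y_t$ for $0\le t<T$. This is an equality for $t=0$.

Let $t\ge1$. By (8), $nR_t^2/64\ge Y_t$. It remains to check that $\chi(\tau_t)^2Y_{t-1}/4\ge Y_t$, where $Y_{t-1}\ge X_{t-1}/\ln^6X_{t-1}$. For single-step methods,

$$\chi(\tau_t)^2Y_{t-1}\gtrsim\frac{\ln^3X_t}{X_t^2}\cdot\frac{X_t^3}{\ln^6X_t}=Y_t\ln^3X_t.$$

For general methods, (8) gives $320\tau_t\le X_t/2$, so

$$\chi(\tau_t)^2Y_{t-1}\ge\frac{2^{X_t/2}}{X_t^6}.$$

Both bounds exceed $4Y_t$ when $C_0$ is large. This proves the claim.

**The last minibatch.** We have $\Delta(w)\ge\phi(w)-\phi(0)$. Sum Lemma 4 over the blocks, noting that the error terms total at most $n^{-2}$. For every $w\in\Omega$,

$$\Delta(w)\ \ge\ \frac14\big\|(x,p^1,\dots,p^T)\big\|^2+\mu_T\sum_{j=1}^{K_T-1}\frac{\|z_j^T\|}{\rho_{T,j}}-\frac1{n^2},$$

where $\rho_{T,j}$ are the radii of block $T$.

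Apply Lemma 7 to the output $\hat w\in\mathcal H_T$. If $\delta_T(\hat w)\le2^{-10}$, Lemma 5 shows that the second term is at least $2\tau_*/(5n)$. Otherwise the first term is at least $A_{T-1}(\hat w)^2/4\ge\chi(\tau_T)^2m_{T-1}^2/4$. Hence

$$n\Delta(\hat w)\ge\min\Big\{\frac{2\tau_*}5,\ \frac{\chi(10\tau_*)^2\,Y_{T-1}}4\Big\}-\frac1n.$$

For single-step methods, $\chi(10\tau_*)^2Y_{T-1}\gtrsim Y_{T-1}/\tau_*^2=\tau_*$. Here $\tau_*=n^{1/3}$ if $T=1$, and $\tau_*=X_T/(9\ln^2X_T)$ if $T\ge2$.

For general methods,

$$\chi(10\tau_*)^2Y_{T-1}\ge2^{-0.32X_T}\cdot\frac{2^{X_T}}{X_T^6}\ge X_T.$$

In every case, $n\Delta(\hat w)\gtrsim\tau_*$.

**Rescaling.** Replace $\ell(w,\xi)$ by $\kappa\,\ell(w/s,\xi)$ on $s\Omega$, where $46\kappa/s=L$ and $\kappa/(20s^2)=\lambda$. Proximal steps correspond to proximal steps with rescaled $\gamma$. Excess risks are multiplied by $\kappa=L^2/(20\cdot46^2\lambda)$, which gives the stated bounds. ∎
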